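# ESTIMATES OF THE DUALITY GAP FOR SEPARABLE PROBLEMS WITH CONNECTED BLOCKS AND NONLINEAR EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We bound the duality gap of separable nonconvex problems whose $m$ coupling constraints include nonlinear equations that must hold exactly. The blocks are compact, have continuous data, and may all be different. In place of the dominance assumption of Bertsekas and Sandell, we require that each block have a connected image under its constraint function, and that the convexified constraints remain feasible whenever $m-1$ blocks are frozen at arbitrary values. The original problem is then feasible. For uniformly bounded blocks and a feasibility margin proportional to their number, its duality gap is $O(m)$, however many blocks there are. The threshold $m-1$ and the leading term of the estimate are best possible.

The same estimate holds for integer programs whose blocks are connected by totally unimodular moves. Finding a feasible point is PPAD-hard at the threshold. If the margin is larger by a polylogarithmic factor, a randomized method using a relaxation solver and paths of bounded length within the blocks meets the constraints to accuracy $\varepsilon$ with work polynomial in $\log(1/\varepsilon)$. In the unimodular case it meets them exactly.

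## 1. INTRODUCTION

Lagrangian relaxation splits a problem with $I$ blocks and $m$ coupling constraints into $I$ small problems. Its usefulness in the nonconvex case depends on the size of the duality gap. By the Shapley-Folkman theorem [3], the convexified problem has a solution in which all but about $m$ blocks take admissible values. The difficulty is to correct the remaining blocks without losing feasibility.

Aubin and Ekeland [2] do this by perturbing the right-hand side. Bertsekas and Sandell [1] avoid the perturbation through their Assumption A3, under which any mixture of a block's decisions can be replaced by one decision that uses no more of any resource. They obtain a bound independent of $I$.

For equations, that assumption forces the contributions of each block to form a convex set. It thus excludes a point on a circle, a vector with a lower bound on its norm, and every nontrivial discrete choice. Later work improves the estimates for convex domains or perturbed constraints [4]-[6], tightens inequality constraints before rounding [7], or accepts a residual in the constraints [8],[10]. Dey and Xu [9] show that under a local smoothness condition the distance from a sum of sets to its convex hull tends to zero. None of these results provides an exact solution of general nonlinear coupling equations. Some restriction is necessary, since one equation in binary variables can produce a gap proportional to $I$.

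We show that connectedness can take the place of convexity, provided that the convexified constraints have a margin of $m-1$ blocks. No smoothness or rank condition is needed. The estimate, given in Section 2, involves neither optimal multipliers nor perturbed nonconvex problems, and it contains the result of [1]. Section 3 extends it to integer programs whose blocks are connected by elementary moves. Section 4 shows that it is sharp. Section 5 treats computation.

The closest earlier result that we know comes from the theory of designs. Quantifying a theorem of Seymour and Zaslavsky [11], Kane [12, Theorem 4] proved that a sum of copies of one path-connected set contains the points sufficiently deep in its convex hull, with the same sharp constant $m-1$. We borrow his device of routing fractional points along paths from a base point and applying degree theory. Our setting has different blocks and an objective function. We handle both through the subdivision induced by the costs, a construction familiar from [13], and by confining the degree argument to the cells of low cost.

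## 2. AN ESTIMATE OF THE DUALITY GAP

The problem is

$$\text{(P)}\qquad \text{minimize }\sum_{i=1}^I f_i(x_i)\qquad\text{subject to } x_i\in X_i,\quad b-\sum_{i=1}^I h_i(x_i)\in K .$$

Here $b\in R^m$ and $K=\{0\}^{m-q}\times R_+^q$, so there are $m-q$ equations and $q$ inequalities. Multipliers range over $K^*=R^{m-q}\times R^q_+$. A prime denotes transposition and $|\cdot|$ the Euclidean norm. Unmarked minima and maxima for block $i$ are taken over $X_i$.

**Assumption B1:** Each $X_i$ is a nonempty compact subset of a Euclidean space, and $f_i,h_i$ are continuous on $X_i$.

Put $H_i=h_i(X_i)$ and $Y_i=\{(h_i(x),f_i(x))\mid x\in X_i\}$. Fix a subset $J$ of the blocks. The main case is $J=\{1,\dots,I\}$.

**Assumption B2:** For $i\in J$, the set $H_i$ is connected, and we put $\rho_i=\max f_i-\min f_i$. For $i\notin J$, there is a scalar $\rho_i\ge0$ such that every $(z,t)\in\operatorname{conv}(Y_i)$ admits an $x\in X_i$ with
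$$z-h_i(x)\in K,\qquad f_i(x)\le t+\rho_i. \tag{1}$$

For $K=R^m_+$, Assumption A3 of [1] implies Eq. 1 with the scalars $\rho_i$ defined there.

For $\mu\in K^*$, define the width of block $i$ and the margin of $b$ by
$$w_i(\mu)=\max\mu'h_i-\min\mu'h_i,\qquad s(\mu)=\mu'b-\sum_{i=1}^I\min\mu'h_i .$$
Let $W_k(\mu)$ be the largest sum of at most $k$ of the widths $w_i(\mu)$, $i\in J$. The last assumption depends on an integer $k\ge 0$ and a scalar $\theta\in(0,1]$.

**Assumption B3$(k,\theta)$:** $W_k(\mu)\le\theta\, s(\mu)$ for all $\mu\in K^*$.

By the separation theorem, the convexified constraints are feasible exactly when $s\ge0$ on $K^*$. Likewise, B3$(k,1)$ says that they remain feasible when any $k$ or fewer blocks of $J$ are frozen at arbitrary values. A smaller $\theta$ means a proportionally larger margin.

The dual problem is

$$\text{(D)}\qquad\text{maximize } d(\mu)=\sum_{i=1}^I\min\,(f_i+\mu'h_i)-\mu'b\qquad\text{subject to }\mu\in K^*.$$

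Write $F=\sum_i\max f_i$, and let $\rho^{(m)}$ be the largest sum of at most $m$ of the $\rho_i$.

**Proposition 1:** Under Assumptions B1, B2 and B3$(m-1,\theta)$, problem (P) is feasible and
$$\inf(P)-\sup(D)\le\theta\,[F-\sup(D)]+\rho^{(m)}. \tag{2}$$

The proof begins with a bound on the convexified problem. Its value for the right-hand side $z$ is
$$v(z)=\min\Big\{\sum_i t_i\ \Big|\ (z_i,t_i)\in\operatorname{conv}(Y_i),\ z-\sum_i z_i\in K\Big\}.$$
The minimax theorem gives
$$v(z)=\sup_{\mu\in K^*}\,[d(\mu)-\mu'(z-b)], \tag{3}$$
with both sides infinite in the infeasible case. Put
$$V=(1-\theta)\sup(D)+\theta F .$$

**Lemma 1:** Under B1 and B3$(k,\theta)$, the value $\sup(D)$ is finite, and the following hold for every $S\subset J$ with $|S|\le k$.

(a) If $e\in\sum_{i\in S}[\operatorname{conv}(H_i)-\operatorname{conv}(H_i)]$, then $v(b+e)\le V$.

(b) If each block $i\in S$ is frozen at some $z_i\in\operatorname{conv}(H_i)$, the convexified problem in the other blocks is feasible, and their optimal cost is at most $V-\sum_{i\in S}\min f_i$.

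**Proof:** Evaluating each term of $d$ at a minimizer of $\mu'h_i$ gives $d(\mu)\le F-s(\mu)\le F$. Hence $\sup(D)$ is finite, and
$$d(\mu)+W_k(\mu)\le d(\mu)+\theta s(\mu)\le(1-\theta)d(\mu)+\theta F\le V. \tag{4}$$
Part (a) follows from Eqs. 3 and 4, since $-\mu'e\le W_k(\mu)$.

For (b), note that $\mu'z_i\le\min(f_i+\mu'h_i)-\min f_i+w_i(\mu)$. The dual function of the problem in the other blocks is therefore at most $d(\mu)+W_k(\mu)-\sum_{i\in S}\min f_i$. Apply Eq. 4 and the minimax theorem. Q.E.D.

**Proof of Proposition 1:** Let $E$ be the union of the sets $\sum_{i\in S}[\operatorname{conv}(H_i)-\operatorname{conv}(H_i)]$ over $S\subset J$ with $|S|\le m-1$. It is compact, contains $0$, and satisfies $\tau E\subset E$ for $|\tau|\le1$. By Lemma 1, $v\le V$ on $b+E$. Fix $\varepsilon$ with $0<I\varepsilon<1$.

*Step 1: A linear program.* Choose a finite set $A_i\subset X_i$ whose image under $(h_i,f_i)$ comes within $\varepsilon$ of every point of $Y_i$. Choose $T$ so that all vectors in $b+E-\sum_i\operatorname{conv}(H_i)$ have norm at most $T-1$. Add a slack block $0$ in which $A_0$ is the vertex set of the box
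$$B=[-(I+1)\varepsilon,(I+1)\varepsilon]^{m-q}\times[-(I+1)\varepsilon,T]^q,$$
$h_0$ is the identity, and $f_0=0$.

Let $\Pi$ be the set of $p=(p_0,\dots,p_I)$ in which $p_i$ is a probability vector on $A_i$. Write $h_i(p_i)$ and $f_i(p_i)$ for the means, and put
$$Z(p)=\sum_{i=0}^I h_i(p_i),\qquad C=Z(\Pi).$$
Call block $i$ *split* if $p_i$ is not a point mass.

The edges of the polytopes $\{p\in\Pi\mid Z(p)=z\}$ have only finitely many directions as $z$ varies, because the direction of an edge is determined by the support of its interior points. Choose a linear function $c(p)$ that is constant along none of these directions and is within $\varepsilon$ of $\sum_i f_i(p_i)$ on $\Pi$. For each $z\in C$, the program
$$u(z)=\min\{c(p)\mid p\in\Pi,\ Z(p)=z\}$$
then has a unique solution $p(z)$.

The function $u$ is polyhedral and convex, hence continuous on $C$. By uniqueness and compactness, $p(z)$ is continuous too. Since $p(z)$ is a basic solution,
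$$\sum_{i=0}^I\big(|\operatorname{supp}p_i(z)|-1\big)\le m. \tag{5}$$

Define the open set
$$U=\{z\in\operatorname{int}C\mid u(z)<V+(I+2)\varepsilon\}.$$
We claim that
$$b+E\subset U. \tag{6}$$
Indeed, let $z\in b+E$, and take a solution $(z_i,t_i)$ attaining $v(z)$. Replace each $(z_i,t_i)$ by a mean $(h_i(p_i),f_i(p_i))$ within distance $\varepsilon$. Then $z-\sum_{i\ge1}h_i(p_i)$ is interior to $B$. Thus $z\in\operatorname{int}C$ and $u(z)\le V+(I+1)\varepsilon$.

*Step 2: A continuous rounding.* Let $i\in J$, and join two points of $h_i(A_i)$ by a segment when their distance is at most $2\varepsilon$. This graph is connected. Otherwise, the closed $\varepsilon$-neighborhoods of two parts of its vertex set would disconnect $H_i$.

Fix a vertex $r_i$. For each $a\in A_i$, choose a path $\gamma_{ia}$ in the graph, parametrized by $[0,1]$, from $r_i$ to $h_i(a)$. Define
$$\varphi_i(p_i)=\begin{cases}\gamma_{ia}\big(2p_i(a)-1\big)&\text{if }p_i(a)>1/2\text{ for some }a,\\ r_i&\text{otherwise.}\end{cases}$$
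This map is continuous and agrees with $h_i$ at point masses. Its values lie in $\operatorname{conv}(H_i)$ and within $\varepsilon$ of $H_i$. The total rounding error
$$e(z)=\sum_{i\in J}\big[\varphi_i(p_i(z))-h_i(p_i(z))\big]$$
is continuous on $C$.

Call $z$ *ordinary* if at most $m-1$ blocks of $J$ are split in $p(z)$. For such a point, $e(z)\in E$.

*Step 3: The cells.* Suppose that $z$ is not ordinary. By Eq. 5, exactly $m$ blocks are split, all belong to $J$, and each uses two points. So $p(z)$ is in the relative interior of a face $Q$ of $\Pi$ that is an $m$-dimensional cube.

Every $p\in Q$ has its support inside that of $p(z)$. By complementary slackness, it is optimal for its own right-hand side, so $p=p(Z(p))$. Hence $Z$ is one-to-one on $Q$, and it maps the relative interior of $Q$ onto an open subset of $R^m$ contained in $C$. We call this subset a *cell*. Every point that is not ordinary lies in a cell, and distinct cells are disjoint because $p(z)$ is unique.

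*Step 4: Solving the equations.* Let $\Omega$ be the union of $U$ and all cells that meet $U$. It is bounded and open, contains $b$, and has its closure in $C$. We claim that
$$z+\tau e(z)\ne b\qquad\text{for } z\in\partial\Omega,\ \tau\in[0,1]. \tag{7}$$

Suppose that equality holds. If $z$ is ordinary, then $z\in b+E\subset\Omega$ by Eq. 6. If not, $z$ lies in a cell, which is open and so meets $\Omega$. As distinct cells are disjoint, this cell meets $U$, and again $z\in\Omega$. In both cases the open set $\Omega$ contains one of its boundary points, which is impossible.

By Eq. 7 and homotopy invariance, the map $z\mapsto z+e(z)$ has Brouwer degree one on $\Omega$ at the value $b$. Therefore some $\bar z\in\Omega$ satisfies
$$\bar z+e(\bar z)=b. \tag{8}$$

*Step 5: The cost.* Put $\bar p=p(\bar z)$. If $\bar z$ is ordinary, then $\bar z\in U$ by Eqs. 6 and 8, and we put $\tilde p=\bar p$. Otherwise its cell contains some $\tilde z\in U$, and we put $\tilde p=p(\tilde z)$. In either case $\tilde p$ and $\bar p$ differ only in split blocks belonging to $J$, and
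$$\sum_i f_i(\tilde p_i)\le V+(I+3)\varepsilon .$$

For $i\ge1$, choose $x_i$ as follows.

- If $\bar p_i$ is a point mass, take its point.
- If $i\in J$ is split, take $x_i$ with $|h_i(x_i)-\varphi_i(\bar p_i)|\le\varepsilon$.
- If $i\notin J$ is split, apply Eq. 1 to $(h_i(\bar p_i),f_i(\bar p_i))$.

In the last two cases $f_i(x_i)\le f_i(\tilde p_i)+\rho_i$. At most $m$ blocks are split, so
$$\sum_{i=1}^I f_i(x_i)\le V+\rho^{(m)}+(I+3)\varepsilon .$$
By Eq. 8, the vector $b-\sum_i h_i(x_i)$ is within $m\varepsilon$ of $B+K$, and hence within $[m+(I+1)\sqrt m]\,\varepsilon$ of $K$.

Let $\varepsilon\to0$. By B1, a subsequence of these points converges to a feasible point of cost at most $V+\rho^{(m)}$. This is Eq. 2. Q.E.D.

If $J$ is empty and (P) is feasible, every $\theta$ is allowed. Letting $\theta\to0$ recovers the estimate of [1], with $m$ terms in place of $m+1$. For large problems with equations, the result takes the following form.

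**Corollary:** Let B1 hold. Suppose that

(i) the equality components of each $h_i$ map $X_i$ onto a connected set;

(ii) on $X_i$, each component of $h_i$ varies by at most $\Delta$, and $f_i$ varies by at most $R$;

(iii) the convexified constraints are feasible for every right-hand side $z$ with $\|z-b\|_\infty\le\sigma I$, where $\sigma>0$.

If $\sigma I\ge(m-1)\Delta$, then (P) is feasible and
$$\inf(P)-\sup(D)\le\Big[m+\frac{(m-1)\Delta}{\sigma}\Big]R. \tag{9}$$

**Proof:** Allow each block, at no cost, to raise each inequality component of $h_i$ to any level up to its maximum on $X_i$. This changes neither $\inf(P)$, nor $d$, nor $s$. The enlarged $H_i$ is connected: its points with all inequality components maximal form a connected set by (i), and every other point is joined to that set by a segment.

Take $J=\{1,\dots,I\}$. We have $w_i(\mu)\le\Delta\|\mu\|_1$ and $s(\mu)\ge\sigma I\|\mu\|_1$. So B3$(m-1,\theta)$ holds with $\theta=(m-1)\Delta/(\sigma I)$, or with every $\theta$ if this number is zero. Finally, $F-\sup(D)\le F-d(0)\le IR$. Q.E.D.

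For fixed $\Delta$, $R$ and $\sigma$, the gap per block is thus $O(m/I)$, and every equation holds exactly.

## 3. INTEGER PROGRAMS

From now on $J=\{1,\dots,I\}$, $\rho_i=\max f_i-\min f_i$, and $R=\max_i\rho_i$.

In this section each $X_i$ is the vertex set of a finite connected graph, whose edges we call *moves*. The vectors $b$ and $h_i(x)$ are integral, and the costs are arbitrary. Let $\Gamma$ be the set of all increments $h_i(y)-h_i(x)$ along moves, taken in both directions.

**Proposition 2:**

(a) If the vectors of $\Gamma$ are the columns of a totally unimodular matrix and B3$(m-1,\theta)$ holds, then (P) is feasible and Eq. 2 holds.

(b) For each finite symmetric $\Gamma\subset Z^m$ there is an integer $k$, depending only on $\Gamma$ and $m$, with the following property. If $K=\{0\}$, (P) is feasible, and B3$(k,\theta)$ holds, then
$$\inf(P)-\sup(D)\le2\theta\,[F-\sup(D)]+kR .$$

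**Proof:** (a) Replace each graph by its geometric realization, and extend $f_i,h_i$ affinely along the edges. The blocks become connected, while $d$, $s$, $w_i$, $\rho_i$ and $F$ are unchanged.

Proposition 1 gives a feasible point in which each nontrivial block lies on an edge, with an endpoint $a_i$ and an increment $v_i\in\Gamma$. For a one-point block put $v_i=0$. Keep these edges and minimize the cost over $t\in[0,1]^I$, subject to
$$b-\sum_i h_i(a_i)-\sum_i t_iv_i\in K. \tag{10}$$
By total unimodularity, this linear program has an integral optimal solution.

(b) Only finitely many integer vectors have the form
$$\sum_{j=1}^m t_jv_j,\qquad v_j\in\Gamma,\quad t_j\in[0,1]. \tag{11}$$
We can therefore choose $r\ge1$ with the following property. Whenever such a vector lies in the lattice generated by a symmetric set $\Gamma_0\subset\Gamma$, it is a combination of $\Gamma_0$ with coefficients in $\{0,\dots,r\}$.

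Put $n=r|\Gamma|$, and let $x^*$ be feasible. As long as some increment occurs in at least one but fewer than $n$ unfrozen blocks, freeze those blocks at $x_i^*$. Let $\Gamma_0$ be the set of increments of the blocks that remain. Each occurs in at least $n$ of them. For every $v\in\Gamma_0$, reserve $r$ of these blocks, using no block twice, and freeze each at the start of a move with increment $v$. The set $S$ of all frozen blocks has at most $k_0=n(|\Gamma|+1)$ elements. Put $k=2k_0+m$.

The frozen problem satisfies B3$(m-1,\theta)$. Its margin is at least $s-\sum_{i\in S}w_i$, while any $m-1$ of its widths total at most $\theta s-\sum_{i\in S}w_i$. By Lemma 1(b), its dual value is at most $V+k_0R$. Proposition 1, applied to the geometric graphs, gives a feasible point of cost at most
$$(1-\theta)V+\theta F+(k_0+m)R\le\sup(D)+2\theta\,[F-\sup(D)]+(k_0+m)R .$$

Pass to a basic optimal solution of Eq. 10, and move its at most $m$ fractional blocks to their cheaper endpoints. The residual of the resulting point $x$ has the form in Eq. 11. It also equals $\sum_i[h_i(x_i^*)-h_i(x_i)]$, and so lies in the lattice generated by $\Gamma_0$. The reserved moves can therefore cancel it, at an additional cost of at most $k_0R$. Q.E.D.

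For example, let $X_i\subset\{0,1\}^m$ consist of the on/off schedules of an initially idle unit with its own minimum up and down times. Require exactly $b_t$ units to be on in period $t$. Deleting one entire run at a time connects every schedule to zero. The increments are signed indicator vectors of intervals, which form a totally unimodular matrix, so part (a) applies whenever the margin condition holds.

The general proximity bounds for integer programs [14],[15] need no margin, but they are exponential in $m$. The bound in part (a) is linear in $m$ for a fixed proportional margin. In part (b), the constant depends on the moves and not on the diameters of the blocks.

## 4. SHARPNESS OF THE ESTIMATE

**Proposition 3:** There are problems with $K=\{0\}$ satisfying B1 and having the following properties.

(a) For every $m\ge2$ and $\gamma\in(0,1)$: all $H_i$ are connected and $s\ge\gamma W_{m-1}$, but (P) is infeasible.

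(b) For every $m\ge2$ and $\theta\in(0,1]$: the assumptions of Proposition 1 hold, $R=1$, $F-\sup(D)$ is arbitrarily large, and the gap is at least $\theta[F-\sup(D)]$.

(c) For $m=1$ and every even $I$: conditions (ii) and (iii) of the Corollary hold with $\Delta=2$, $R=1$ and $\sigma=1/2$, and (P) is feasible, but the gap is at least $I/2$.

**Proof:** Put $n=m-1$, and let $e_1,\dots,e_n$ be the unit vectors of $R^n$. Call the last coordinate of $R^n\times R$ the *height*. Fix $\beta>0$, an odd integer $r\ge2\beta$, and an integer $n_0\ge\beta$. In parts (a) and (b), each $h_i$ is the identity.

For each $j\le n$, take $r$ blocks of zero cost, each equal to the polygonal path
$$(0,0)\to(0,1)\to(e_j,1)\to(e_j,0). \tag{12}$$
Add $n_0$ blocks equal to the segment $\{0\}\times[0,\beta/n_0]$, with cost falling linearly from $1$ to $0$ as the height increases. Let $b=(r/2,\dots,r/2,\beta)$.

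For $\mu=(y,\tau)\in R^n\times R$, every width is at most $\|\mu\|_1$, and
$$s(\mu)=\frac r2\|y\|_1+\beta\max(\tau,0)+nr\max(-\tau,0)\ge\beta\|\mu\|_1 .$$
Thus $s\ge(\beta/n)W_{m-1}$. Also $F=n_0$ and $\sup(D)=0$, since the convexified problem can put the paths at $(e_j/2,0)$ and the segments at their tops.

Because $r/2$ is not an integer, a feasible point must put at least one path of each type $j$ on its top edge. This uses height at least $n$. Taking $\beta=\gamma n$ proves (a).

Now take $\beta=n/\theta$. At most $\beta-n$ units of height remain for the segments, so their cost is at least $n_0n/\beta=\theta F$. This proves (b).

For (c), let $X_i=\{0,1\}$ and $h_i(x)=a_ix$, where the $a_i\in[1,2]$ are linearly independent over the rationals. Put $b=a_1+\dots+a_{I/2}$. There is exactly one feasible point $x^*$. With $f_i(x)=1-|x-x_i^*|$, its cost is $I$. In the convexified problem, giving every variable the value $b/\sum_i a_i$ costs $I/2$. Q.E.D.

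## 5. COMPUTING THE SOLUTION

A Shapley-Folkman decomposition of explicitly given finite sets can be found by linear programming. At the threshold $m-1$, finding an exactly feasible point is as hard as finding a Brouwer fixed point.

**Proposition 4:** With $m$ part of the input, it is PPAD-hard to find a feasible point of (P) under B3$(m-1,1)$. This holds even when $K=\{0\}$, each $X_i$ is an interval, and each $h_i$ is rational and piecewise linear with at most six pieces.

**Proof:** Let $[\,\cdot\,]_0^1$ denote componentwise projection onto $[0,1]$. Given a rational $n\times n$ matrix $A$ and vector $c$, it is PPAD-hard to solve
$$\xi=[A\xi+c]_0^1 . \tag{13}$$
Indeed, let $((A-\mathrm{Id})\xi+c)_j$ be the payoff advantage of player $j$'s first action in a two-action polymatrix game. Then Eq. 13 describes its Nash equilibria, which are PPAD-hard to find [16].

Choose a rational $\alpha\in(0,1/8]$ of polynomial length with $\alpha(n\max|A_{lj}|+\|c\|_\infty)\le1/4$. Let $g$ be piecewise linear, with values $0,0,1,1,0$ at $0,\frac12,\frac12+\alpha,\frac34,1$. In Eq. 12, replace the top edge by
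$$t\mapsto\big(te_j-\alpha g(t)Ae_j,\ 1\big),\qquad 0\le t\le1 .$$
Take $r=4n+1$ copies of each path and no segments. Let $b$ have horizontal coordinates $r/2+\alpha c_j$ and height $n$.

For $\mu=(y,\tau)$, each width is at most $2\|y\|_1+|\tau|$. The four corners in Eq. 12 still belong to each path, so
$$s(\mu)\ge(r/2-1/4)\|y\|_1+n|\tau|\ge W_n(\mu).$$
Thus B3$(m-1,1)$ holds with $m=n+1$.

In a feasible point, call a block *active* if it is on its top edge with $0<t<1$. The height equation allows at most $n$ active blocks. Inactive blocks have integral horizontal coordinates, and the terms involving $\alpha$ total at most $1/4$ in absolute value in each horizontal equation. Since $r$ is odd, equation $j$ requires an active block of type $j$. There is therefore exactly one of each type.

Let $t_j$ be its parameter, and put $\xi_j=g(t_j)$. Reading equation $j$ modulo one gives
$$t_j=\tfrac12+\alpha(A\xi+c)_j\in[\tfrac14,\tfrac34].$$
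On this interval $g(t)=[(t-\frac12)/\alpha]_0^1$, so $\xi$ solves Eq. 13. Q.E.D.

A somewhat larger margin removes the difficulty. Suppose that two subroutines are available.

*Relaxation:* Given some blocks frozen at points of $\operatorname{conv}(H_i)$, it returns a basic optimal solution of the convexified problem in the others. This is a family of finitely supported probability vectors with $\sum_i(|\operatorname{supp}p_i|-1)\le m$.

*Paths:* Any $a,\bar a\in X_i$ are joined by a sequence $a=x^0,\dots,x^N=\bar a$ in $X_i$ with $|h_i(x^{t+1})-h_i(x^t)|\le\delta$, where $N=2^L\ge2$ and $\delta>0$. The subroutine returns any requested term and its image.

We count calls to these subroutines and operations in exact real arithmetic.

**Proposition 5:** There is an integer $k=O(m\log^3(mN))$ with the following property. Under B1 and B3$(k,\theta)$, a randomized algorithm finds points $x_i\in X_i$ such that
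$$\sum_i f_i(x_i)\le\sup(D)+\theta\,[F-\sup(D)]+(k+m)R \tag{14}$$
and each constraint is violated by at most $O(\delta\sqrt{\log(mN)})$. It uses at most $k+1$ relaxation calls, $O(k\log N)$ path calls, and an expected number of further operations polynomial in $I$, $m$ and $\log N$. In the setting of Proposition 2(a), if each step of each path is a move or a repetition, the output is exactly feasible.

The algorithm sets aside blocks to absorb rounding errors, with one reserve for each scale of length. Correction by a reserve is an established idea for subset sums; see [17, Lemma 3.5]. We bound the reserves by the determinant argument familiar from online row sampling [18].

We also use the Gram-Schmidt walk [19]. Given at most $\nu$ vectors of norm at most one, in dimension at most $\nu$, it finds in expected polynomial time a signed sum of maximum norm $O(\sqrt{\log\nu})$. The bit-by-bit rounding of [20] turns this into the following statement.

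**Lemma 2:** Let $\nu\ge2$. Suppose that probability vectors are given on finite sets of Euclidean diameter at most one, with at most $\nu$ points in all, in dimension at most $\nu$. In expected polynomial time, one can choose a point from each set so that their sum is within $c_0\sqrt{\log\nu}$ of the sum of the means in maximum norm. Here $c_0\ge1$ is an absolute constant.

**Proof:** Let $j=\lceil\log_2\nu\rceil$. Moving a total mass of at most one makes all probabilities multiples of $2^{-j}$, and changes the sum of the means by at most one.

In each set, the number of odd multiples of $2^{-j}$ is even. Pair these points, apply the Gram-Schmidt walk to the differences within the pairs, and shift mass $2^{-j}$ in each pair according to its sign. All probabilities are now multiples of $2^{-(j-1)}$, and the sum has changed by $O(2^{-j}\sqrt{\log\nu})$. Repeat until $j=0$, and add the errors. Q.E.D.

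**Proof of Proposition 5:** For a sufficiently large absolute constant $c_1$, put
$$\nu=c_1(mN)^2,\qquad\eta=\frac1{4c_0\sqrt{\log\nu}},\qquad\lambda=\frac{\delta}{m^2(L+1)} .$$

A *chord of level $\ell$* is a pair of terms $2^\ell$ steps apart on a path. Its vector is the difference of their images. For $\ell=0,\dots,L$ we keep a reserve $S_\ell$, initially empty, of blocks $i$ that each carry one chord of level $\ell$, with vector $v_i$. A reserved block is frozen at the midpoint of the two images. Put
$$M_\ell=\lambda^2\mathrm{Id}+\sum_{i\in S_\ell}v_iv_i',\qquad\|v\|_{(\ell)}=(v'M_\ell^{-1}v)^{1/2}.$$

*Step 1: Building the reserves.* Solve the relaxation. Stop if, in every split block, the difference $v$ of the images of any two support points satisfies $\|v\|_{(L)}\le2\eta$.

Otherwise take an offending pair. It is a chord of level $\ell=L$. While $\ell\ge1$ and $\|v\|_{(\ell-1)}>2\eta$, replace the chord by one of its halves with $\|\cdot\|_{(\ell-1)}>\eta$, and decrease $\ell$. Such a half exists by the triangle inequality. When this descent ends, add the block with its current chord to $S_\ell$, and solve the relaxation again.

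On insertion, $\|v\|_{(\ell)}>\eta$, and also $\|v\|_{(\ell-1)}\le2\eta$ if $\ell\ge1$. The matrices only increase, so at all later times
$$\|v_i\|_{(\ell-1)}\le2\eta\qquad(i\in S_\ell,\ \ell\ge1). \tag{15}$$

*Step 2: The size of the reserves.* Each insertion into $S_\ell$ multiplies $\det M_\ell$ by at least $1+\eta^2$. Every chord has length at most $N\delta$. With $n=|S_\ell|$, comparison of the determinant with the trace gives
$$(1+\eta^2)^n\le\big[1+nm^3N^2(L+1)^2\big]^m .$$
For $n\le\nu$, this implies $n\le c_2m\log^2\nu$, with $c_2$ independent of $c_1$. Choose $c_1$ so that this bound is at most $\nu/2$. Since $n$ grows by one at a time, the bound then always holds.

The reserves therefore contain at most $k=(L+1)\lceil c_2m\log^2\nu\rceil$ blocks in all. By Lemma 1(b), every relaxation is feasible. Step 1 ends after at most $k+1$ calls.

*Step 3: Rounding.* Define the linear map
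$$T_\ell e=\Big((v_i'M_\ell^{-1}e)_{i\in S_\ell},\ \lambda M_\ell^{-1}e\Big).$$
Writing $T_\ell e=((\alpha_i),\zeta)$, we have
$$|T_\ell e|=\|e\|_{(\ell)},\qquad e=\sum_{i\in S_\ell}\alpha_iv_i+\lambda\zeta. \tag{16}$$

Let $S_{L+1}$ be the set of split blocks in the last relaxation. For $\ell=L,L-1,\dots,0$, proceed as follows. By the stopping rule or Eq. 15, the support of each block in $S_{\ell+1}$ has diameter at most $2\eta$ under the map $T_\ell h_i$. Round these blocks using Lemma 2. The difference $e$ between their old and new total contributions satisfies
$$\|T_\ell e\|_\infty\le2\eta c_0\sqrt{\log\nu}=1/2 .$$
For each $i\in S_\ell$, change the weight of the final endpoint of its chord from $1/2$ to $1/2+\alpha_i$, which lies in $[0,1]$. By Eq. 16, this restores the total contribution to within $\lambda/2$ in each coordinate.

At the end only the blocks of $S_0$ are fractional, each across a single step. The accumulated error in each coordinate is at most $(L+1)\lambda/2=\delta/(2m^2)$. One more application of Lemma 2 gives the stated violation.

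In the unimodular case we may take $\delta=\sqrt m$, so the accumulated error has $\ell_1$-norm at most $1/2$. In place of the last rounding, minimize the total violation over the edges carried by $S_0$. This linear program is totally unimodular with an integral right-hand side. Its optimal value is an integer at most $1/2$, hence zero, and it is attained at an integral point.

*Step 4: The cost.* By Lemma 1(b), the unreserved blocks cost at most $V-\sum_{i\text{ reserved}}\min f_i$ in the last relaxation. Rounding its split blocks adds at most $mR$. Each reserved block costs at most $\min f_i+R$. These bounds give Eq. 14. Q.E.D.

When the paths have images of bounded length and are divided into equal steps, $\delta=O(1/N)$. A violation of $\varepsilon$ then requires only $O(m\log^3(m/\varepsilon))$ relaxations and a margin of as many blocks. Whether the logarithmic factors in this margin can be removed remains open.
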